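# The Sharp Detection Boundary for Small Holes in a Persistence Diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

The problem of telling small holes from sampling noise is studied for $N$ points drawn from an unknown density that is continuous and positive on a compact smooth domain in $\mathbb R^D$. In each degree $1\le k\le D-1$, the small-scale part of the persistence diagram of the Robust Density-Aware Distance (RDAD) filtration, in units of $(\log N/N)^{1/D}$, is shown to converge to an explicit region. The region depends on neither the density nor the domain, and it marks the limit of every method. If a hole of fixed shape is cut from the interior at this scale, its diagram points outside the region are recovered. Conversely, each off-diagonal point strictly inside the region belongs to a hole that no test can detect. A trimmed filtration attains the corresponding limit for partly filled holes. The filtration's parameters are assumed to satisfy $k_{\rm DTM}\ll\log N\ll k_{\rm den}\ll N$.

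## 1 Introduction

Topological data analysis describes the loops and cavities of a dataset by their birth and death times. Some of these features belong to the underlying distribution, and others are accidents of sampling. Consider a three-dimensional cloud that avoids a small ring-shaped tunnel. A large sample leaves many such tunnels empty by chance, so one must decide which birth and death times indicate a real one.

The customary rule discards a band along the diagonal of the persistence diagram [13]. This is unfair to small holes in dense regions, and Siu, Samorodnitsky, Yu and Yao [24] introduced the RDAD filtration to prolong their persistences. Those authors calibrated the filtration by a bootstrap, and left open both its statistical foundation and the effect of its two parameters. Their work leads to a basic question: how small a hole can be distinguished from noise, and does weighting by density reach that limit?

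Several aspects of topological noise are understood. The bulk of the diagram has a limit at scale $N^{-1/D}$ [17]. The largest empty ball [19] and the last changes in homology [4] occur at scale $(\log N/N)^{1/D}$. Limit laws for large lifetimes have been obtained in codimension one [11] and in sparse regimes [18]. The largest death-to-birth ratio has a known order [5] and obeys a universal law of large numbers [6]. Diagrams generated by the tails of a distribution converge as sets [22]. On the statistical side, minimax rates are available for the homology of a manifold [3], and sharp thresholds for detecting anomalies of simple shape [1, 26]. To our knowledge, the exact boundary between signal and noise in the diagram has not been determined.

In the present work, that boundary is found for continuous positive densities on compact smooth domains, with $k_{\rm DTM}\ll\log N\ll k_{\rm den}\ll N$. Measure births $b$ and deaths $d$ in units of $(\log N/N)^{1/D}$. In degree $k\ge1$, let $V(b,d)$ be the volume of the $d$-neighborhood of a round $(D-1-k)$-sphere of radius $\sqrt{d^2-b^2}$. When $k=D-1$ and $b=0$, a single ball of radius $d$ is used instead.

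The noise has a universal shape. The small-scale RDAD diagram fills exactly the region $V\le1$. Boundaries can dominate coverage problems [23], but here the bias of the nearest-neighbor density estimate cancels their effect. Theorem 1 gives the precise statement.

The RDAD filtration is optimal. For an empty interior hole of fixed shape at this scale, it recovers every feature with $V>1$. Whenever $V(b,d)<1$, some hole with a feature at $(b,d)$ is invisible to every test, even if the background density is known. These are Theorems 2 and 3.

Optimality extends to partly filled holes. If a fraction $\theta$ of the density remains inside the hole, the boundary becomes
$$(1-\theta+\theta\log\theta)\,V(b,d)=1,$$
and it is reached by discarding locally sparse points.

The geometric reason is that $V(b,d)$ is the least volume of a hole with a feature at $(b,d)$ (Theorem 4). The proof uses a tube inequality for linked cycles, which Gromov outlines in [15] from his waist theorem [14] and a theorem of Csikós. We need it for arbitrary cycles over any field, and give a complete proof.

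Section 2 collects background, and Section 3 defines the filtration and its noise region. The results are stated in Section 4 and applied to significance testing in Section 5. Sections 6 and 7 close the main text. Proofs are in Appendix A.

## 2 Background

### 2.1 Persistent Homology

Fix $D\ge2$ and $1\le k\le D-1$, and put $j=D-1-k$. Homology is taken over any fixed field. We write $|E|$ for volume, $E^{+r}$ for the open $r$-neighborhood of $E$, and $\omega_n$ for the volume of the unit ball of $\mathbb R^n$. A cycle is identified with its support when convenient.

**Diagrams and stability.** The *diagram* of a function is the degree-$k$ persistence diagram of its sublevel filtration. The bottleneck distance between two diagrams is at most the sup-norm distance between the functions. We use the theory of q-tame modules [10], which covers all functions below.

**Duality.** Let $G$ be a continuous function on a closed orientable $D$-manifold. By Lefschetz duality, the finite points $(b,d)$ of its diagram correspond to the bounded intervals of the module $H_j(\{G>t\})$ [12]. Thus, for $b<b'<d'<d$, some $j$-cycle in $\{G>d'\}$ does not bound in $\{G>b'\}$, but bounds in $\{G>t\}$ for every $t<b$. By Alexander duality, the same holds for a continuous, nonnegative, compactly supported function on $\mathbb R^D$, with levels restricted to $t>0$.

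### 2.2 Distance-like Functions

Following [9], with properness omitted, we call $u:\mathbb R^D\to[0,\infty)$ *distance-like* if $u(y)^2-|y|^2$ is concave. The distance to a closed set is distance-like. So is the distance-to-measure (DTM) of a finite set, which is the root mean square distance to its $k_{\rm DTM}$ nearest points. The minimum of two distance-like functions is distance-like.

### 2.3 Density Estimation by Nearest Neighbors

Given a sample $X_1,\dots,X_N$, let $\rho(x)$ be the distance from $x$ to its $k_{\rm den}$-th nearest sample point. The density estimate is
$$\hat f(x)=\frac{k_{\rm den}}{N\omega_D\,\rho(x)^D}.$$

## 3 Proposed Filtration and Noise Region

Put $\ell=\ell_N=(\log N/N)^{1/D}$ and $k_{\rm loc}=\lceil\sqrt{\log N}\rceil$.

**Definition 1 (Trimmed RDAD).** Let $0\le\tau<1$. If $\tau=0$, every sample point is *retained*. If $\tau>0$, then $X_i$ is retained when it lies in a closed ball of volume $k_{\rm loc}/(\tau N\hat f(X_i))$ that contains at least $k_{\rm loc}$ sample points. Define
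$$F(x)^2=\min_I\frac1{k_{\rm DTM}}\sum_{i\in I}\hat f(X_i)^{2/D}|x-X_i|^2,\qquad F\ge0, \tag{1}$$
where $I$ ranges over sets of $k_{\rm DTM}$ retained points. The *small-scale diagram* $\mathcal D_N$ consists of the points of the diagram of $F$ with death time at most $\sqrt\ell$, with both coordinates divided by $\ell$.

For $\tau=0$, the function $F$ is the empirical RDAD of [24]. Trimming compares a local density with a coarser one, in the spirit of [8]. The cutoff $\sqrt\ell$ removes only macroscopic features (Lemma 12).

The $r$-neighborhood in $\mathbb R^D$ of a round $j$-sphere of radius $R$ has volume
$$T(R,r)=(j+1)\,\omega_{j+1}\,\omega_k\int_0^\infty s^j\big(r^2-(s-R)^2\big)_+^{k/2}\,ds.$$

**Definition 2 (Noise region).** For $0\le b\le d$, let
$$V(b,d)=\begin{cases}\omega_Dd^D&\text{if }k=D-1\text{ and }b=0,\\ T\big(\sqrt{d^2-b^2},\,d\big)&\text{otherwise.}\end{cases}$$
Let $h(\tau)=1-\tau+\tau\log\tau$, with $h(0)=1$. The *noise region* is
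$$\mathcal R_\tau=\{(b,d):0\le b\le d,\ h(\tau)V(b,d)\le1\}.$$

The function $V$ is homogeneous of degree $D$, and $V(d,d)=\omega_Dd^D$. The region is compact. In degree $D-1$, it includes a segment of the axis $b=0$ that protrudes from the rest.

## 4 Properties

### 4.1 The Shape of the Noise

#### 4.1.1 Example

For loops in $\mathbb R^3$, the relevant neighborhood is a solid spindle torus. With $R=\sqrt{d^2-b^2}$,
$$V(b,d)=\tfrac{4\pi}3b^3+2\pi R^2b+2\pi Rd^2\big(\pi-\arcsin(b/d)\big).$$
The curve $V=1$ runs from about $(0,0.37)$ to about $(0.62,0.62)$. The point $(0,0.35)$ lies in $\mathcal R_0$. The point $(0.5,0.6)$ lies well outside it, although its persistence is much smaller.

#### 4.1.2 Setup and Assumptions

The following assumptions apply to all statistical results.

- $\Omega$ is the closure of a bounded open subset of $\mathbb R^D$ with smooth boundary. It need not be connected.
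- The density $f$ vanishes outside $\Omega$, and its restriction to $\Omega$ is continuous and positive.
- $1\le k_{\rm DTM}=o(\log N)$, $\ k_{\rm den}/\log N\to\infty$ and $k_{\rm den}/N\to0$.
- The trimming level $\tau\in[0,1)$ is fixed.

Samples are independent and identically distributed. We abbreviate "with probability tending to one" to w.h.p.

#### 4.1.3 Results

**Theorem 1 (Limit shape).** For samples from $f$, the Hausdorff distance between $\mathcal D_N$ and $\mathcal R_\tau$ tends to zero in probability.

### 4.2 Recovery of Holes

A *shape* is a bounded open set $U\subset\mathbb R^D$ whose complement is the closure of its interior. Its diagram $\operatorname{Dgm}(U)$ is that of
$$u_U(y)=\operatorname{dist}(y,\mathbb R^D\setminus U).$$

Let $x_N$ be any sequence in a compact subset of the interior of $\Omega$, and let $0\le\theta<1$. Put
$$U_N=x_N+\ell f(x_N)^{-1/D}\,U,\qquad f_N=c_N\,f\cdot\big(1-(1-\theta)\mathbf 1_{U_N}\big),$$
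where $c_N$ normalizes $f_N$. We say that $f_N$ has a *$\theta$-filled hole of shape $U$* at $x_N$.

**Theorem 2 (Recovery).** Fix a shape $U$, and suppose that $\theta<\tau$ or $\theta=\tau=0$. For every $\varepsilon>0$, w.h.p. under $f_N$, the multiset $\mathcal D_N$ splits into two parts. One is within bottleneck distance $\varepsilon$ of $\operatorname{Dgm}(U)$. Every point of the other is within distance $\varepsilon$ of $\mathcal R_\tau$.

Away from $\mathcal R_\tau$ and the diagonal, the empirical diagram therefore shows exactly the features of the hole, with their multiplicities. Since the sequence $x_N$ is arbitrary, the convergence is uniform over locations in the compact set.

### 4.3 Optimality

**Theorem 3 (Undetectable holes).** Let $0\le b<d$ and $h(\theta)V(b,d)<1$. There is a shape $U$ with $(b,d)\in\operatorname{Dgm}(U)$, and there are finite sets $\mathcal X_N$ in a fixed compact subset of the interior of $\Omega$, with the following property.

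Place a $\theta$-filled hole of shape $U$ at a uniformly random point of $\mathcal X_N$, and then draw $N$ points. The total variation distance between the law of this sample and the law of a sample from $f$ tends to zero.

### 4.4 Further Properties

The function $V$ solves an extremal problem.

**Theorem 4 (Least volume of a hole).** If $U$ is bounded and open and $(b,d)\in\operatorname{Dgm}(U)$, then $|U|\ge V(b,d)$. For all $0\le b<d$, some shape attains equality.

This follows from the next two statements. A $0$-cycle is called *reduced* if its coefficients sum to zero. All cycles of positive dimension count as reduced.

**Lemma 5.** Let $u$ be distance-like, $0\le b<d$ and $R=\sqrt{d^2-b^2}$. If a cycle $\Gamma\subset\{u\ge d\}$ bounds in $\Gamma^{+R}$, then it bounds in $\{u>b\}\cap\operatorname{conv}\Gamma$.

**Proposition 6 (Tube inequality; cf. [15]).** If a reduced $j$-cycle $\Gamma\subset\mathbb R^D$ does not bound in $\Gamma^{+R}$, then $|\Gamma^{+r}|\ge T(R,r)$ for every $r>0$.

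## 5 Significance

**Corollary 7 (Detection boundary).** Fix $0\le b<d$ and $\theta\in[0,1)$. Consider testing $f$ against a $\theta$-filled hole whose shape has a feature at $(b,d)$.

1. If $h(\theta)V(b,d)>1$, there is a test based on $\mathcal D_N$ whose two error probabilities tend to zero for every such shape and every admissible $f$, $\Omega$ and $x_N$. The test uses none of these. If $\theta=0$, the untrimmed RDAD suffices.
2. If $h(\theta)V(b,d)<1$, there is such a shape for which every test has type I error plus worst-location type II error at least $1-o(1)$.

A band along the diagonal cannot separate features in this way. The largest persistence in $\mathcal R_0$ is $w=V(0,1)^{-1/D}$, by (4) below. By Theorem 1, a persistence threshold below $w$ admits noise w.h.p. A threshold of at least $w$ discards the recoverable features with $d-b<w$.

Bands based on the Hausdorff distance [13] lose more. At unit density, that distance is at least $(1-o(1))\omega_D^{-1/D}\ell$ [19], and only persistences above twice the confidence radius are declared significant. A loop in $\mathbb R^3$ born at zero then needs $d^3\ge6/\pi$. The true boundary is $d^3=1/(2\pi^2)$, which is smaller by a factor of $12\pi$.

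## 6 Discussion

The results bear on the choice of parameters raised in [24]. Every choice with $k_{\rm DTM}\ll\log N\ll k_{\rm den}\ll N$ is optimal for empty holes. This includes the choice $k_{\rm den}=\lceil(\log_{10}N)^2\rceil$ made there, but not a $k_{\rm DTM}$ proportional to $N$. The theorems hold simultaneously for finitely many trimming levels, so a fixed grid of levels can be used when $\theta$ is unknown.

The results are first-order asymptotics and provide no finite-sample critical values. We expect convergence to be slow, since typical births have order $(\log N)^{-1/D}$ in our units.

Domains with corners, densities that decay to zero, and holes touching the boundary are not covered.

## 7 Conclusion

For continuous positive densities on compact smooth domains, the boundary between small holes and noise is $h(\theta)V(b,d)=1$. It is determined by a sharp volume inequality. In the stated parameter range, the RDAD filtration attains it without knowledge of the density, after trimming if the hole is partly filled.

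## Appendix A Proofs

The statistical results are proven first, taking Section 4.4 for granted. That section is proven independently in A.4. We write $\kappa=k_{\rm DTM}$. Constants $c,C>0$ do not depend on $N$, and $o(1)$ terms are uniform in position.

### A.1 Preliminary Lemmas

In A.1 and A.2, the sample is drawn from $f_N$, and $U$ may be empty. Let $\Omega_N$ be the closed $\ell^{3/2}$-neighborhood of $\Omega$.

**Lemma 8 (Weights).** Fix $L$. W.h.p., for all $z\in\Omega$ and $|z'-z|\le L\ell$,
$$\hat f(z')=(1+o(1))\hat f(z),\qquad \tfrac12-o(1)\le\hat f(z)/f(z)\le1+o(1).$$
The last ratio tends to $1$ on compact subsets of the interior, and to $\frac12$ within distance $L\ell$ of $\partial\Omega$.

*Proof.* The relative Vapnik–Chervonenkis inequalities [7, Theorem 5.1] show that, w.h.p., the empirical and true masses $\hat m,m$ of every ball satisfy
$$|\hat m-m|\le C\sqrt{\max(\hat m,m)\log N/N}.$$
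Hence $B=B(z,\rho(z))$ has mass $(1+o(1))k_{\rm den}/N$ under $f_N$. The same holds under $f$, since the hole changes masses by $O(\log N/N)$. It follows that $\ell\ll\rho(z)\ll1$ and
$$\hat f(z)=(1+o(1))f(z)\,|B\cap\Omega|/|B|.$$
Smoothness of $\partial\Omega$ gives the claims about the ratio. The first claim holds because $\rho$ is $1$-Lipschitz. ∎

In particular, the weights in (1) lie between two positive constants. Given a grid of side $\delta\ell$, call a grid cube *bare* if it lies in $\Omega$ and contains fewer than $\kappa$ retained points.

**Lemma 9 (Bare cubes).** Fix $L,\delta,\eta>0$. The following hold w.h.p.

(a) Each bare cube $Q$ contains at most $(\tau+\eta)N\int_Qf$ sample points.

(b) Each union $E$ of bare cubes that misses $U_N$ and has diameter at most $L\ell$ satisfies $h(\tau)N\int_Ef\le(1+\eta)\log N$.

(c) At each $z\in\Omega_N$, we have $F(z)\le C_0\ell$, and every minimizing set in (1) lies within $C_0\ell$ of $z$. Here $C_0$ is independent of $L,\delta,\eta$.

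*Proof.* (a) For $\tau=0$, this follows from $\kappa=o(\log N)$. Otherwise, let $f_Q$ be the average of $f$ on $Q$, and define $r=o(\ell)$ by
$$\omega_Dr^D=\frac{k_{\rm loc}}{(\tau+\eta/2)Nf_Q}.$$
By Lemma 8, this is at most the trimming volume of each sample point in $Q$. Every ball of radius $r$ therefore contains fewer than $k_{\rm loc}$ discarded points of $Q$. Integrating over the center bounds their total number by
$$k_{\rm loc}|Q^{+r}|/(\omega_Dr^D)=(\tau+\eta/2+o(1))N\textstyle\int_Qf.$$
The retained points add $o(\log N)$.

(b) Apply (a) with a small $\eta'$. Since $f_N\ge f$ on $E$, Chernoff's bound shows that a fixed $E$ contains at most $(\tau+\eta')N\int_Ef$ points with probability at most
$$\exp\Big(-h(\tau+\eta')N\int_Ef\Big).$$
If $E$ violates the inequality in (b) and $\eta'$ is small, this is at most $N^{-1-\eta/2}$. There are $O(N)$ unions of grid cubes to consider.

(c) Take $\delta=1$. For a large constant $C$, the cubes in $B(z,C\ell)\cap(\Omega\setminus U_N)$ have too much total mass to be all bare, by (b). This ball thus contains $\kappa$ retained points. The claim follows from the bounds on the weights. ∎

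Let $M$ be the double of $\Omega_N$, obtained by gluing two copies along their boundary. It is a closed orientable manifold. Write $x\mapsto\bar x$ for the folding map $M\to\Omega_N$, and extend $F$ to $M$ by $F(x)=F(\bar x)$.

**Lemma 10 (Charts).** Fix $L,\eta>0$. For every sufficiently large constant $L'$, the following holds w.h.p. For each $x\in M$ with $|\bar x-x_N|>L'\ell$, there are a distance-like function $u$ and an embedding $\chi:\bar B(0,L)\to M$ with $\chi(0)=x$. The folded image of $\chi$ lies within $L'\ell/2$ of $\bar x$, and
$$|F\circ\chi/\ell-u|\le\eta\quad\text{on }\bar B(0,L), \tag{2}$$
$$h(\tau)\,|Y_t^{+(t-\eta)}|\le1+\eta\quad\text{for all }t>\eta,\qquad Y_t=\{u\ge t\}\cap\bar B(0,L). \tag{3}$$

*Proof.* Put $s=\ell\hat f(\bar x)^{-1/D}$. Then $s$ is comparable to $\ell$, and $Ns^D\hat f(\bar x)=\log N$. Choose a constant $C_1$ with $C_1s\ge2C_0\ell$ for all $x$, and put $L_1=L+C_1+1$. For large $L'$, the windows used below lie within $L'\ell/2$ of $\bar x$ and miss $U_N$.

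*Interior case.* Suppose $\bar B(\bar x,L_1s)\subset\Omega$. Let $\chi(y)=\bar x+sy$, in the copy containing $x$. Let $u$ be the DTM of the rescaled retained points of this ball. Their weights are $(1+o(1))\ell/s$, so Lemma 9(c) gives (2).

For $y\in Y_t$, the open ball $B(y,t)$ lies in $B(0,L_1)$ and contains fewer than $\kappa$ retained points. For small $\delta$, every grid cube meeting $\bar x+sY_t^{+(t-\eta)}$ is therefore bare. As $f\ge(1-o(1))\hat f(\bar x)$ in the window, their union $E$ satisfies
$$N\int_Ef\ge(1-o(1))\,|Y_t^{+(t-\eta)}|\log N.$$
Lemma 9(b), with a smaller tolerance, gives (3).

*Boundary case.* Otherwise, flatten $\partial\Omega_N$ at its point nearest to $\bar x$. This gives a parametrization $\psi$ of a neighborhood in $\Omega_N$ by the half-ball $\{|y|\le4L_1,\ y_D\ge0\}$. It multiplies distances by $(1+o(1))s$ and extends by reflection to a chart of $M$.

Let $u_+$ be the DTM of the preimages under $\psi$ of the retained points, and let $u$ be the minimum of $u_+$ and its reflection. Then $u$ is distance-like and equals $u_+$ on the upper half-space. Restrict the chart to the ball of radius $L$ about the preimage of $x$. After recentering, (2) follows as before.

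Folding $Y_t^{+(t-\eta)}$ into the upper half-space leaves at least half its volume. Each folded point is within $t-\eta$ of a point of the upper half-ball where $u_+\ge t$. Delete the strip $y_D<\eta'$, losing volume at most $C\eta'$. For small $\delta$, the image of the remainder under $\psi$ is covered by a union $E$ of bare cubes.

By Lemma 8, $f=(2+o(1))\hat f(\bar x)$ on $E$. This factor cancels the loss from folding:
$$N\int_Ef\ge(1-o(1))\big(|Y_t^{+(t-\eta)}|-2C\eta'\big)\log N.$$
For small $\eta'$, Lemma 9(b) again gives (3). ∎

### A.2 Proof of Theorem 2

It suffices to obtain errors $C\varepsilon$, with $C$ independent of $\varepsilon\in(0,1)$. Choose $L$ so that
$$\lfloor L/\varepsilon\rfloor\,\omega_D(\varepsilon/2)^D>2/h(\tau).$$
Then choose a sufficiently small $\eta<\varepsilon/4$. Let $W$ be a closed ball about $x_N$, of radius a fixed multiple of $\ell$, containing $\overline{U_N}$ in its interior. Take $L'$ in Lemma 10 so large that the folded charts miss $W$.

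*Splitting the diagram.* By Lemma 11 below, w.h.p. $F<\varepsilon\ell$ on $\bar B(x_N,L'\ell)\setminus\operatorname{int}W$. Put $F_0=\max(F,\varepsilon\ell)$. Its diagram arises from that of $F$ by raising small births to $\varepsilon\ell$ and deleting points that die by that time.

Let $F_{\rm in}$ equal $F_0$ on $W$ and $\varepsilon\ell$ elsewhere. Let $F_{\rm out}$ equal $F_0$ off $W$ and $\varepsilon\ell$ on $W$. At every level $t\ge\varepsilon\ell$, their sublevel sets intersect in that of $F_0$, and their interiors cover $\mathbb R^D$. By Mayer–Vietoris, the diagram of $F_0$ is the disjoint union of their diagrams.

By Lemma 11 and stability, the diagram of $F_{\rm in}/\ell$ is within $2\varepsilon$ of $\operatorname{Dgm}(U)$. It supplies the first part of $\mathcal D_N$. The deleted points lie near the origin, which belongs to $\mathcal R_\tau$.

By Lemma 12 below, the remaining points correspond to the finite points of the diagram of $F_{\rm out}/\ell$ on $\Omega_N$. Let $G$ be the extension of this function to $M$. Folding retracts each sublevel set of $G$ onto the corresponding one in $\Omega_N$, so the latter persistence module is a direct summand of the former. It is thus enough to show that every finite point $(b,d)$ of the diagram of $G$ is within $C\varepsilon$ of $\mathcal R_\tau$.

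*Localization.* Lemma 10 applies at each $x$ with $G(x)>\varepsilon$. The component of $\{G>\varepsilon\}$ containing $x$ lies in $\chi(B(0,L))$. Otherwise, $Y_{3\varepsilon/4}$ would contain a path from $0$ to $\partial B(0,L)$. Its $\varepsilon/2$-neighborhood would contain $\lfloor L/\varepsilon\rfloor$ disjoint balls of radius $\varepsilon/2$, contradicting (3).

*Points controlled by one ball.* Some $x$ has $G(x)\ge d>\varepsilon$, so (2) and (3) give
$$h(\tau)\,\omega_D(d-2\eta)^D\le1+\eta.$$
Hence $(d,d)$ is within $C\varepsilon$ of $\mathcal R_\tau$. If $j=0$, so is $(0,d)$. This settles the case $d-b\le4\varepsilon$, and the case $j=0$, $b=\varepsilon$.

*All other points.* By duality, some $j$-cycle $\Gamma\subset\{G>d-\varepsilon\}$ does not bound in $\{G>b+\varepsilon\}$. If $j\ge1$, we may take $\Gamma$ connected. If $j=0$, then $b>\varepsilon$ and $\Gamma$ bounds in $\{G>\varepsilon\}$, so we may take it to be the difference of two points in one component of that set. In either case, $\Gamma$ is reduced and lies in one chart.

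Put $b_1=b+2\varepsilon$ and $d_1=d-2\varepsilon$. In the chart, $\Gamma\subset Y_{d_1}$, and $\Gamma$ does not bound in $\{u>b_1\}\cap B(0,L)$. Lemma 5, Proposition 6 and (3) yield
$$h(\tau)\,T\Big(\sqrt{d_1^2-b_1^2},\ d_1-\eta\Big)\le1+\eta.$$
Since $d\le C_0$ and $T$ is uniformly continuous on bounded sets, $h(\tau)V(b_1,d_1)\le1+\varepsilon$ for small $\eta$. By homogeneity, $(1+\varepsilon)^{-1/D}(b_1,d_1)\in\mathcal R_\tau$. ∎

**Lemma 11.** Suppose that $\theta<\tau$ or $\theta=\tau=0$. Then $F(x_N+\ell f(x_N)^{-1/D}y)/\ell\to u_U(y)$ in probability, uniformly for bounded $y$.

*Proof.* By Lemmas 8 and 9(c), all relevant weights are $(1+o(1))f(x_N)^{1/D}$. Fix $\gamma>0$.

Since $U$ is a shape, any bounded part of its complement is within $\gamma$ of finitely many balls that miss $U$ and have radii less than $\gamma$. For small $\delta$, each rescaled ball contains a grid cube. By the law of large numbers and Lemma 9(a), w.h.p. none of these cubes is bare. This gives the upper bound $u_U+3\gamma+o(1)$.

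For the lower bound $u_U-\gamma-o(1)$, it suffices to show that no retained point has $u_U>\gamma$ in the rescaled coordinates. This is clear if $\theta=0$. Otherwise, such a point lies in a ball of volume $(1+o(1))k_{\rm loc}/(\tau Nf(x_N))$ containing $k_{\rm loc}$ sample points.

Each such ball is contained in one of $O(\log N)$ slightly larger fixed balls inside $U_N$. As $\theta<\tau$, these can be chosen with expected counts at most $(1-c)k_{\rm loc}$. Chernoff's bound gives total probability $O(\log N)e^{-c'k_{\rm loc}}\to0$. ∎

**Lemma 12.** There is a constant $t_0>0$ such that, w.h.p., for every $t<t_0$, the set $\{F\le t\}\subset\mathbb R^D$ deformation retracts onto its intersection with $\Omega_N$. The same holds for $F_{\rm out}$. In particular, no class dies strictly between $C_0\ell$ and $t_0$.

*Proof.* Let $\nu$ be the outer normal at $y\in\partial\Omega$, and put $z=y+s\nu$. Every $X\in\Omega$ satisfies $\langle X-y,\nu\rangle\le C|X-y|^2$. The weights are bounded, so Lemma 9(c) gives $F(z)\le C(\ell+s)$. For a minimizing set $I$ at $z$, the derivative in $s$ of the average in (1) is therefore
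$$\frac2\kappa\sum_{i\in I}\hat f(X_i)^{2/D}\big(s-\langle X_i-y,\nu\rangle\big)\ge cs-C(\ell^2+s^2).$$
This is positive for $\ell^{3/2}\le s\le s_0$, where $s_0$ is a small constant. Moreover, $F\ge c\operatorname{dist}(\cdot,\Omega)$. With $t_0=cs_0$, moving inward along normals gives the retraction. Outside $\Omega$, we have $F_{\rm out}=\max(F,\varepsilon\ell)$, so the same map works. ∎

### A.3 Proofs of Theorems 3 and 1 and Corollary 7

*Proof of Theorem 3.* We use the truncated likelihood ratio argument familiar from scan statistics [1, 26]. Take $U$ from Theorem 4 with $|U|=V(b,d)$. In a fixed interior ball, choose $m\ge cN/\log N$ locations whose holes are disjoint.

Let $p_i=(1+o(1))|U|\log N/N$ be the $f$-mass of the $i$-th hole, and let $n_i$ be its number of sample points. The likelihood ratio of the $i$-th alternative is
$$\Lambda_i=\theta^{n_i}\big(1-(1-\theta)p_i\big)^{-N},\qquad 0^0=1.$$
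Under that alternative, $\log\Lambda_i/\log N\to h(\theta)|U|$ in probability, uniformly in $i$.

Choose $h(\theta)|U|<\gamma<1$ and put $\tilde\Lambda_i=\min(\Lambda_i,N^\gamma)$. Under $f$, the mean of $\tilde\Lambda_i$ is at most one. It is at least the probability of $\{\Lambda_i\le N^\gamma\}$ under the $i$-th alternative, so it tends to one uniformly. Also $E\tilde\Lambda_i^2\le N^\gamma$.

Each $\tilde\Lambda_i$ is nonincreasing in $n_i$. Given $n_i$, any other count is binomial with $N-n_i$ trials. The covariances are therefore nonpositive, and
$$\operatorname{Var}\Big(\frac1m\sum_i\tilde\Lambda_i\Big)\le N^\gamma/m\to0.$$
As $E(\Lambda_i-\tilde\Lambda_i)\to0$ uniformly, $m^{-1}\sum_i\Lambda_i\to1$ in $L^1$. This is the assertion. ∎

*Proof of Theorem 1.* Apply the proof of Theorem 2 with $U=\emptyset$ and $\theta=0$. Then $F_{\rm in}$ is constant w.h.p., so all of $\mathcal D_N$ lies near $\mathcal R_\tau$.

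Conversely, let $b<d$ and $h(\tau)V(b,d)<1$. If $\tau>0$, choose $\theta<\tau$ with $h(\theta)V(b,d)<1$. If $\tau=0$, take $\theta=0$. Under the mixture in Theorem 3, Theorem 2 shows that $\mathcal D_N$ meets any given neighborhood of $(b,d)$ w.h.p. By Theorem 3, the same is true under $f$. Such points are dense in the compact set $\mathcal R_\tau$, so a finite net completes the proof. ∎

*Proof of Corollary 7.* For part 1, take $\tau=0$ if $\theta=0$. Otherwise, choose $\tau>\theta$ with $h(\tau)V(b,d)>1$. Reject when $\mathcal D_N$ meets a fixed closed disk about $(b,d)$ that misses $\mathcal R_\tau$. Theorems 1 and 2 control the two errors. Part 2 follows from Theorem 3. ∎

### A.4 Proofs of the Properties in Section 4.4

*Proof of Lemma 5.* The argument resembles the convex hull estimates of [2]. By compactness, $\Gamma$ bounds in a finite union of open balls $B(z_i,R)$ with $z_i\in\Gamma$. Take a subordinate partition of unity $\varphi_i$, and put $\Phi(y)=\sum_i\varphi_i(y)z_i$. Since $u$ is distance-like and the mean minimizes squared deviations,
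$$u(\Phi(y))^2\ge d^2-\sum_i\varphi_i(y)|z_i-\Phi(y)|^2\ge d^2-\sum_i\varphi_i(y)|z_i-y|^2>b^2.$$
Thus $\Phi(\Gamma)$ bounds in $\{u>b\}\cap\operatorname{conv}\Gamma$.

For $y\in\Gamma$, every point between $y$ and $\Phi(y)$ is also a convex combination of points of $\Gamma\cap B(y,R)$. The same estimate shows that $\Gamma$ is homotopic to $\Phi(\Gamma)$ in that set. ∎

*Proof of Theorem 4.* We have $\max u_U\ge d$, so $U$ contains an open ball of radius $d$. This settles the case $j=b=0$, where that ball gives equality.

In all other cases, take $b<b'<d'<d$. Duality provides a reduced cycle $\Gamma\subset\{u_U>d'\}$ that does not bound in $\{u_U>b'\}$. For $j=0$, it is reduced because it bounds at a positive level below $b$. Since $\Gamma^{+d'}\subset U$, Lemma 5 and Proposition 6 give $|U|\ge V(b',d')$. Let $b'\downarrow b$ and $d'\uparrow d$.

For equality, write $y=(v,z)\in\mathbb R^{j+1}\times\mathbb R^k$. Let $S=\{|v|=R,\ z=0\}$, where $R=\sqrt{d^2-b^2}$, and put
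$$U=S^{+d}=\{y:|y|^2-2R|v|<b^2\}. \tag{4}$$
This is a shape of volume $V(b,d)$. The formula also shows that $V$ is strictly increasing in $d$, and that $V(b,d)\ge V(0,d-b)$.

We have $u_U\ge d$ on $S$, and $u_U\le b$ on the plane $\{v=0\}$. So $S$ does not bound in $\{u_U>b\}$. By concavity, $u_U\ge b$ on $\operatorname{conv}S$, so $S$ bounds at all positive levels below $b$. By duality, $\operatorname{Dgm}(U)$ contains a point $(b,d'')$ with $d''\ge d$. The inequality already proven forces $d''=d$. ∎

*Proof of Proposition 6.* If $j=0$, two points of $\Gamma$ are at least $2R$ apart, and the claim follows. Assume $j\ge1$.

We adapt the convex partition method of Gromov [14] and Memarian [21], using the $p$-fold partitions of Karasev and Volovikov [20]. Steenrod operations were applied to families of cycles by Guth [16].

*Step 1: A linking class.* By continuity of $T$, we may decrease $R$ slightly. Alexander duality then gives a $k$-cycle $A\subset\mathbb R^D$ at distance at least $R$ from $\Gamma$, with nonzero linking number.

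By bilinearity, we may take both cycles over the prime field, with no larger supports. In characteristic zero, clear denominators and reduce modulo a prime not dividing the linking number. Thus, for some prime $p$, there is a class in $H^k(S^D\setminus\Gamma;\mathbb F_p)$ whose restriction $\alpha$ to $A$ is nonzero. All cohomology below has these coefficients.

Let $\mathcal K$ be the space of closed convex cones in $\mathbb R^D$ with apex $0$ and nonempty interior. Give it the Hausdorff metric on intersections with the closed unit ball. Put $\sigma(K)=|K\cap B(0,1)|/\omega_D$. Call $K$ *$\delta$-thin* if all its unit vectors are at distance less than $\delta$ from one $(k+1)$-dimensional subspace. This is an open condition.

Call a closed set $Z\subset A\times\mathcal K$ *essential* if the pullback of $\alpha$ vanishes on its complement. An essential set meets $A\times\{\mathbb R^D\}$, since $\alpha\ne0$.

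*Step 2: An initial essential set.* Fix $0<v<T(R,r)$. Take $\delta$ and the map $x(K)$ from Lemma 13 below. We claim that the closed set
$$Z_0=\big\{(a,K):K\text{ is not $\delta$-thin, or }|(a+K)\cap\Gamma^{+r}|\ge v\sigma(K)\big\}$$
is essential.

Suppose that $K$ is thin and $a+tx(K)\in\Gamma$ for some $t\ge0$. Then $t>1$, because $|x(K)|<R$. Since $K+(t-1)x(K)\subset K$,
$$|(a+K)\cap\Gamma^{+r}|\ge|K\cap B(tx(K),r)|\ge|K\cap B(x(K),r)|>v\sigma(K).$$
Off $Z_0$, this ray therefore misses $\Gamma$. Sliding $a$ along it to infinity is a null-homotopy in $S^D\setminus\Gamma$, which proves the claim.

*Step 3: Splitting preserves essential sets.* Let $\mathbb Z_p$ permute coordinates cyclically. Let $e\in H^{p-1}(B\mathbb Z_p)$ be the Euler class of $\mathbb R^p$ modulo its diagonal. We use two standard facts.

- The class $e^{n-1}$ is nonzero in the equivariant cohomology of the space of ordered $p$-tuples of distinct points of $\mathbb R^n$ [20, Lemma 3.4].
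- A class $\beta\in H^k(Y)$ has a natural external power $P\beta\in H^{pk}_{\mathbb Z_p}(Y^p)$ [25, Chapter VII]. On the diagonal, its component in $H^{(p-1)k}(B\mathbb Z_p)\otimes H^k(Y)$ is $e^k\otimes\beta$ times a nonzero scalar. If $\beta$ vanishes on an open set, then, by naturality for pairs, $P\beta$ vanishes on the set of tuples with an entry in that set.

Fix a subspace $L\subset\mathbb R^D$ of dimension $k+2$. By the first fact, there is a compact invariant polyhedron $\mathcal C$ of tuples of distinct vectors in $L$ on which $e^{k+1}\ne0$. Each $\xi\in\mathcal C$ partitions a cone $K$, up to null sets, into
$$K_i=\{y\in K:\langle y,\xi_i\rangle\ge\langle y,\xi_l\rangle\text{ for all }l\},\qquad 1\le i\le p.$$
The numbers $\sigma(K_i)$ are continuous in $(K,\xi)$. Where $\sigma(K_i)>0$, so is the cone $K_i$.

For essential $Z$, let $Z'$ consist of the pairs $(a,K)$ for which some $\xi\in\mathcal C$ gives $\sigma(K_i)=\sigma(K)/p$ and $(a,K_i)\in Z$ for all $i$. It is closed, because $\mathcal C$ is compact. We show that it is essential.

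Let $O$ be its complement. Then $O\times\mathcal C$ is covered by two invariant open sets:

- On the first, the numbers $\sigma(K_i)$ are not all equal. There $e$ vanishes.
- On the second, they are all positive and some $(a,K_i)\notin Z$. Apply the second fact to the map $(a,K,\xi)\mapsto((a,K_i))_i$ into $(A\times\mathcal K)^p$. It shows that the pullback of $P\alpha$ under $(a,K,\xi)\mapsto(a,\dots,a)$ vanishes there.

The product of these two classes thus vanishes in $H^*(\mathcal C/\mathbb Z_p)\otimes H^*(O)$. One of its components is a nonzero scalar times $e^{k+1}\otimes\alpha|_O$. Hence $\alpha|_O=0$.

*Step 4: Most pieces are thin.* Starting from $Z_0$, apply Step 3 with each coordinate subspace of dimension $k+2$, using each one $m$ times in succession. The final set contains some $(a,\mathbb R^D)$. Unwinding the definitions gives a partition of $\mathbb R^D$ into cones $K$ of equal $\sigma$-measure, all with $(a,K)\in Z_0$.

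During the block of steps for $L$, each cone splits into $p^m$ equal pieces whose projections to $L$ have disjoint interiors. Given $\eta>0$, at most $\omega_{k+2}/\eta$ of these projections have volume above $\eta$ in the unit ball of $L$. Later splitting only shrinks projections. So all but a fraction $O(\eta^{-1}p^{-m})$ of the final cones have every such projection volume at most $\eta$.

A cone that is not $\delta$-thin contains $k+2$ unit vectors, each at distance at least $\delta$ from the span of its predecessors. With the origin, they span a simplex of volume at least $\delta^{k+2}/(k+2)!$. By the Cauchy–Binet formula, some coordinate projection of this simplex has volume at least $c\delta^{k+2}$.

Choose $\eta$ below this value. The non-thin cones then have total $\sigma$-measure tending to zero as $m\to\infty$, and
$$|\Gamma^{+r}|\ge v\sum_{K\text{ thin}}\sigma(K)\longrightarrow v.$$
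Finally, let $v\uparrow T(R,r)$. ∎

**Lemma 13 (Thin cones).** Let $j\ge1$ and $0<v<T(R,r)$. For small $\delta$, there is a continuous map $K\mapsto x(K)\in\operatorname{int}K$ on the $\delta$-thin cones such that
$$0<|x(K)|<R,\qquad |K\cap B(x(K),r)|>v\sigma(K).$$

*Proof.* Choose $r'<r$ with $T(R,r')>v$. Let $K$ be thin about the subspace $E$, and let $\Pi$ be the orthogonal projection onto $E$. For $y\in E$, let $g(y)^j$ be the $j$-dimensional volume of $K\cap\Pi^{-1}y$. The function $g$ is finite, upper semicontinuous and $1$-homogeneous. By Brunn's theorem, it is concave on $\Pi K$.

Let $q$ maximize $g$ on the unit sphere of $E$. For $y\in\Pi K$ and $t>0$,
$$g(q)+tg(y)\le g(q+ty)\le g(q)|q+ty|.$$
Letting $t\downarrow0$ gives $g(y)\le g(q)\langle y,q\rangle$. Hence $g$ vanishes where $\langle y,q\rangle\le0$. For each unit $w\perp q$ in $E$, concavity shows that $t\mapsto g(q+tw)$ is nonincreasing on $[0,\infty)$.

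Write $y=s(q\cos\phi+w\sin\phi)$ and integrate over $w$. The measure $g^j\,dy$ becomes
$$s^{D-1}\cos^j\phi\,\sin^{k-1}\phi\;\gamma(\phi)\,ds\,d\phi,\qquad 0<\phi<\pi/2,$$
where $\gamma$ is nonincreasing. The ball $B(Rq,r')$ is given by
$$s^2-2sR\cos\phi+R^2<r'^2,$$
and the set of such $s$ shrinks as $\phi$ grows. By Chebyshev's integral inequality, the ratio of the masses of $B(Rq,r')$ and $B(0,1)$ is at least its value for constant $\gamma$.

For constant $\gamma$, the measure is a multiple of Lebesgue measure on $\mathbb R^D$, expressed through the norm and the angle to $\mathbb R^{j+1}$. The displayed condition then describes the $r'$-neighborhood of the round $j$-sphere of radius $R$. The ratio is thus $T(R,r')/\omega_D$. Consequently,
$$|K\cap\Pi^{-1}B(Rq,r')|\ge\frac{T(R,r')}{\omega_D}\,|K\cap\Pi^{-1}B(0,1)|\ge T(R,r')\,\sigma(K).$$

Since $Rq\in\Pi K$, thinness provides $x\in\operatorname{int}K$ with $|x|<R$ and $|x-Rq|\le C\delta$. It also places the set on the left inside $B(x,r'+C\delta)$, where $C$ depends only on $R$ and $r$. For small $\delta$, this $x$ has the required properties. It is nonzero because $K\ne\mathbb R^D$.

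For each $K$, the set of suitable $x$ is convex, by the Brunn–Minkowski inequality. Each suitable $x$ remains suitable for nearby cones. A partition of unity therefore gives a continuous choice. ∎
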